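# A Short Proof of the Assortment Dynamic Program for the Nonparametric Tree Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider assortment optimization when the products are the nodes of a rooted tree and every preference list is a path that runs towards or away from the root. Paul, Davis and Feldman showed that a dynamic program on the tree solves this problem exactly. First, we give a short proof of their theorem in full. The proof rests on one observation: revenue gains add when they come from different customers. It needs no general formula for purchase probabilities and no reduction to binary trees. Second, we show that, for the same preference lists, the argument also covers product costs, substitution costs and a limit on the number of offered products.

## 1 Introduction

### Overview and Motivation

In a ranking based choice model, a customer buys the first offered product on her preference list. Finding the assortment with the largest expected revenue is hard in general [2], so it is natural to restrict the lists. The nonparametric tree model of Paul, Davis and Feldman [9] places the products on a rooted tree and requires each list to run straight up or straight down a branch.

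The main theorem of [9], Theorem 3.1 there, states that a recursion over the tree computes the largest *adjusted revenue* of each subtree, and hence the optimal revenue. The original proof first derives a formula for the purchase probability of every product in every assortment. It substitutes this formula into the adjusted revenue and rearranges the sums. It then tracks how closest offered predecessors and successors change when the assortment is split between two subtrees.

### Contributions:

We prove the same theorem without this calculation. The adjusted revenue is the gain from adding a set of products to a single offered product, and such gains add whenever no customer is attracted by two of the added sets. Both alternatives in the recursion are instances of this fact. If the root of a subtree is offered, we measure gains from that root. If it is not, we measure them from its closest offered predecessor.

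The additivity does not depend on how much a sale is worth. As a result, the costed and cardinality constrained recursions of [9] need no further calculation. We do not revisit the approximation scheme or the network revenue management results of that paper.

### Related Literature:

The closest work is [9], which appeared in revised form as [10]. The model, the recursion, the adjusted revenue, Theorem 3.1 and Corollary 3.2 are all due to its authors, who build on the intree and outree models of Honhon, Jonnalagedda and Pan [6]. Our contribution is the proof. Numbering and comparisons refer to the manuscript [9], as we did not have the full text of [10].

Our ingredients have precedents. Désir, Goyal, Segev and Ye [5] measure incremental revenue over products already selected in the Markov chain model, as do Nip, Wang and Wang [8] in a variant of that model. Aouad, Farias and Levi [1] split assortment problems into parts that share no customers. The nearest selected ancestor is also a familiar state in location problems on trees [7].

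Polynomial solvability alone can also be deduced from the algorithm of Del Pia and Di Gregorio [4] for polynomial optimization over β-acyclic hypergraphs; see also Boros [3]. That route goes through a general variable elimination theorem and does not state the recursion studied here. Our proof uses none of these results.

Section 2 defines the model. Section 3 proves the theorem and gives the two extensions, and Section 4 concludes.

## 2 Nonparametric Tree Choice Model

The products $N=\{1,\dots,n\}$ are the nodes of a tree $T$ with root $\bar r$, and product $j$ earns revenue $r_j$. A node may have any number of children. We write $C_i$ for the children of $i$, and $T_i$ for the set consisting of $i$ and all its successors (descendants).

Each customer class $g$ has an arrival probability $\lambda_g$ and a preference list. Every list is a *linear path*, meaning a path in $T$ that always moves towards the root or always moves away from it. A customer *prefers $x$ to $q$* if $x$ is on her list and $q$ is either later on the list or absent from it.

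We add a dummy product $0$, which has $r_0=0$, is on no list, and counts as a predecessor of every node. Offering it changes nothing. The set of predecessors (ancestors) of $i$, including $0$, is $\Phi(i)$.

When $S$ is offered, class $g$ buys the first product $\pi_g(S)$ of $S$ on its list. If there is none, it buys nothing and we set $\pi_g(S)=0$. Let $\Pr_j(S)$ be the probability that $j$ is bought. The expected revenue and its optimum are

$$
R(S)=\sum_g\lambda_g\, r_{\pi_g(S)}=\sum_{j\in S}r_j\Pr\nolimits_j(S),
\qquad R^*=\max_{S\subseteq N}R(S). \tag{1}
$$

## 3 Main Algorithm

We first recall the quantities in the theorem. Let $B_{k,j}$ be the total probability of the classes that list both $k$ and $j$, with $k$ first. For $p\in\Phi(i)$ and $S\subseteq T_i$, let $\delta_p(S\cup\{p\})$ be the set of $k\in S$ such that no product of $S$ lies strictly between $k$ and $p$ in the tree. The *adjusted revenue* is

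$$
A(S,p)=\sum_{j\in S}r_j\Pr\nolimits_j(S\cup\{p\})-r_p\sum_{k\in\delta_p(S\cup\{p\})}B_{k,p}. \tag{2}
$$

For a single product it equals

$$
a(i,p):=A(\{i\},p)=r_i\Pr\nolimits_i(\{i\})-r_iB_{p,i}-r_pB_{i,p}.
$$

The dynamic program is

$$
V_i(p)=\max\Big\{a(i,p)+\sum_{k\in C_i}V_k(i),\ \sum_{k\in C_i}V_k(p)\Big\}, \tag{3}
$$

where the sums are empty at a leaf.

**Theorem 3.1** (Paul, Davis and Feldman). *Suppose that every preference list is a linear path. For all $i\in N$ and $p\in\Phi(i)$,*

$$
V_i(p)=\max_{S\subseteq T_i}A(S,p).
$$

*In particular, $V_{\bar r}(0)=R^*$.*

*Proof.* Define the gain from adding a set $X$ to a single product $q$ by

$$
G(X,q)=R(X\cup\{q\})-R(\{q\}).
$$

Only customers who prefer some product of $X$ to $q$ change their purchase. We say that $X$ *draws* these customers from $q$. If no customer is drawn from $q$ by two of the sets $X_1,\dots,X_m$, then

$$
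G(X_1\cup\dots\cup X_m,\,q)=G(X_1,q)+\dots+G(X_m,q), \tag{4}
$$

because a customer drawn by $X_t$ makes the same purchase whether we add $X_t$ or the whole union.

*Step 1: $A(S,p)=G(S,p)$.* Adding $S\subseteq T_i$ to $\{p\}$ earns the first sum in (2), and loses $r_p$ on each customer who lists $p$ and is drawn by $S$. Such a customer moves up the tree. Among the products of $S$ that she passes before $p$, exactly one, the last, lies in $\delta_p(S\cup\{p\})$. So the second sum in (2) counts each such customer once, and it counts nobody else.

*Step 2: splitting the gain.* Put $S_k=S\cap T_k$ for $k\in C_i$. A linear path meets at most one of these sets. If $i\notin S$, then (4) with $q=p$ gives

$$
G(S,p)=\sum_{k\in C_i}G(S_k,p). \tag{5}
$$

If $i\in S$, we measure from $i$ instead. A list that contains $p$ and meets $S_k$ has $i$ in between, so no customer is drawn from $i$ by both $\{p\}$ and $S_k$. Thus (4) applies with $q=i$ to the sets $\{p\}$ and $S_k$, $k\in C_i$. It gives $R(S\cup\{p\})=R(\{i,p\})+\sum_kG(S_k,i)$. Subtracting $R(\{p\})$,

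$$
G(S,p)=G(\{i\},p)+\sum_{k\in C_i}G(S_k,i). \tag{6}
$$

*Step 3: maximizing.* The sets $S_k\subseteq T_k$ can be chosen independently, and $G(\{i\},p)=a(i,p)$ by Step 1. By (5) and (6), the numbers $\max_{S\subseteq T_i}G(S,p)$ therefore satisfy (3), which determines them from the leaves upwards. Step 1 now gives the theorem, and $G(S,0)=R(S)$ gives the last assertion. $\square$

An optimal assortment is found by descending from the state $(\bar r,0)$ and offering $i$ whenever the first alternative in (3) attains the maximum.

We next count operations. If $T$ has $d$ levels, each node has at most $d$ states, so (3) takes $O(nd)$ arithmetic operations once its coefficients are known. The coefficients take no longer when each list is specified by its endpoints. For $p\in\Phi(i)\setminus\{0\}$, let $U_{i,p}$ be the probability of the lists that start at $i$ and contain $p$. Let $D_{p,i}$ be the probability of those that end at $i$ and contain $p$. For fixed $i$ these are running sums along the path from the root to $i$, and

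$$
B_{i,p}=U_{i,p}+\sum_{k\in C_i}B_{k,p},\qquad B_{p,i}=D_{p,i}+\sum_{k\in C_i}B_{p,k}.
$$

Finally, $\Pr_i(\{i\})$ is the probability of the lists whose deepest product is $i$, plus $\sum_{k\in C_i}(B_{i,k}+B_{k,i})$.

The revenue decomposition used in the later sections of [9] also follows. Let $\phi_j(S)$ be the closest predecessor of $j$ in $S\cup\{0\}$.

**Corollary 3.2.** *If every preference list is a linear path, then for all $S\subseteq N$,*

$$
R(S)=\sum_{j\in S}a(j,\phi_j(S)).
$$

*Proof.* Expand $R(S)=G(S,0)$ from the root downwards using (5) and (6). $\square$

### 3.1 Product and Substitution Costs

Suppose that offering product $j$ costs $\kappa_j$, with $\kappa_0=0$. Suppose also that the retailer receives an arbitrary amount $w_g(j)$ when class $g$ chooses $j$, where $j=0$ means no purchase. The expected profit is

$$
\Pi(S)=\sum_g\lambda_g\,w_g(\pi_g(S))-\sum_{j\in S}\kappa_j .
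$$

Define $G$ with $\Pi$ in place of $R$. Identity (4) was proved one customer at a time, so it holds for the first sum. It holds for the fixed costs whenever the sets $X_t$ are disjoint and omit $q$, as they do in Step 2.

Hence Steps 2 and 3 apply with $a(i,p)$ defined as $\Pi(\{i,p\})-\Pi(\{p\})$, and the optimal profit is $\Pi(\emptyset)+V_{\bar r}(0)$. The costed recursion of [9] is the case in which $w_g(0)=0$ and $w_g(j)$ is $r_j$ less a penalty depending on the position of $j$ in the list.

### 3.2 Cardinality Constraints

For an integer $c\ge0$, let $V_i(p,c)$ be the maximum of $G(S,p)$ over $S\subseteq T_i$ with $|S|\le c$. Identities (5) and (6) hold for each individual $S$, so

$$
V_i(p,c)=\max\Big\{a(i,p)+\max_{\sum_k c_k\le c-1}\sum_{k\in C_i}V_k(i,c_k),\ \max_{\sum_k c_k\le c}\sum_{k\in C_i}V_k(p,c_k)\Big\}.
$$

Here the $c_k$ are nonnegative integers, and the first alternative is omitted when $c=0$. The best revenue from at most $c$ products is $V_{\bar r}(0,c)$.

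## 4 Conclusion

The dynamic program for the tree model is exact because gains from different customers add. Step 1 serves only to match the gain with the adjusted revenue of [9]. The rest of the proof uses two facts about the lists: no list meets the subtrees of two children of the same node, and no customer prefers both a predecessor and a successor of a product to that product. For any lists with these two properties, recursion (3) with $a(i,p)=R(\{i,p\})-R(\{p\})$ finds the optimal revenue.

## References

[1] A. Aouad, V. Farias and R. Levi. Assortment optimization under consider-then-choose choice models. *Management Science* 67(6):3368–3386, 2021.

[2] A. Aouad, V. Farias, R. Levi and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6):1661–1669, 2018.

[3] E. Boros. Polynomial binary optimization. arXiv:2607.08908, 2026.

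[4] A. Del Pia and S. Di Gregorio. On the complexity of binary polynomial optimization over acyclic hypergraphs. arXiv:2007.05861, 2020.

[5] A. Désir, V. Goyal, D. Segev and C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science* 66(2):698–721, 2020.

[6] D. Honhon, S. Jonnalagedda and X. A. Pan. Optimal algorithms for assortment selection under ranking-based consumer choice models. *Manufacturing & Service Operations Management* 14(2):279–289, 2012.

[7] P. Krishnan, D. Raz and Y. Shavitt. The cache location problem. *IEEE/ACM Transactions on Networking* 8(5):568–582, 2000.

[8] K. Nip, Z. Wang and Z. Wang. Assortment optimization under a single transition model. arXiv:1702.03700, 2017.

[9] A. Paul, J. M. Davis and J. Feldman. Revenue management under a nonparametric ranking based choice model. Manuscript, September 28, 2015.

[10] A. Paul, J. Feldman and J. M. Davis. Assortment optimization and pricing under a nonparametric tree choice model. *Manufacturing & Service Operations Management* 20(3):550–565, 2018.
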